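\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\arms}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\outline}{\noindent\textbf{Outline of the proof:} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Price of Repetition: Minimax Regret for Stochastic\\ Multi-armed Bandits under Priming Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of stochastic bandits under priming, where an arm pays only if it has been played often enough (wear-in), and not too often (wear-out), in the last $N$ rounds. With $K$ arms, horizon $T$ and mean wear-in time at most $d$, it equals
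\[
\min\left\{T,\ \sqrt{KT}+Kd\,\log\left(2+\frac{\log(2+T/(N+K))}{\log(2+Kd^2/T)}\right)\right\}
\]
up to universal constants. This holds against the best arm under wear-in, and against the average of the two best arms under wear-in and wear-out. In the second setting it replaces the bound $O(K\sqrt{T\log T}+K^2\sqrt{Nd}\log T)$ of Agrawal and Tulabandhula. In the first it removes the logarithmic gap left by Malik, Igoe, Li and Singh, and shows that a purely additive rate $\sqrt{KT}+Kd$ is impossible. We also show that against the best sequence of arms the minimax regret is $\widetilde\Theta(\sqrt{(K+N)T})$ once $T$ exceeds a fixed polynomial in $K$ and $N$.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A user may ignore an ad until it has become familiar, and ignore it again once it has become tiresome. \citet{AT20} model these two effects, called \emph{wear-in} and \emph{wear-out}, as a stochastic multi-armed bandit. A reward is delivered only when the number of recent plays of the chosen arm lies between two random thresholds. A platform facing such a user pays for exploration twice: it shows inferior ads, and it must wear an ad in again whenever it returns to it. We ask how large this price has to be.

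Let $K$ be the number of arms, $T$ the horizon, $N$ the length of the user's memory and $d$ the mean wear-in threshold. When both effects are present, \citet{AT20} treat each pair of arms as one action. They state a regret bound of $O(K\sqrt{T\log T}+K^2\sqrt{Nd}\log T)$ against the best pair. For wear-in alone they state $O(\sqrt{KT\log T}+K\sqrt d\log T)$. They ask for tight lower bounds and for a better understanding of the benchmarks.

Later work has studied other rewards that depend on recent counts. For \emph{tallying bandits}, where the mean of each arm is an arbitrary function of its count, \citet{MLS22} prove bounds of $\widetilde O(KN\sqrt T)$ and $\widetilde\Omega(\sqrt{KNT})$ against the best sequence of arms. \citet{ABGK22} obtain $\widetilde O(\sqrt{KNT}+KN^2)$ for rewards that decrease with the count. \citet{MILS23} assume that repeating one arm is eventually optimal, which covers wear-in. They obtain regret $O(\sqrt{KT\log(K\log(T)/\delta)}+KN\log T)$ with probability $1-\delta$, against a lower bound of $\Omega(\sqrt{KT}+KN)$. Recently, \citet{LJ26} studied bandits with memory whose reward is linear in the unknown parameter. Under priming, the mean reward is a product of two unknowns.

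Wear-in is also related to limits on switching. Roughly $\log\log T$ batches are necessary and sufficient for near-minimax regret \citep{CDS13,PRCS16,GHRZ19}. Similar trade-offs are known, up to logarithmic factors, for switching budgets \citep{SX19} and multi-pass streams \citep{AKP22,HYZ24}. Those factors are larger than the effect we wish to measure. Wear-in also differs from a switching cost in two ways. It biases the observations, and a long memory lets several arms stay worn in together.

\medskip
\noindent\textbf{Our Results and Techniques:} Define
\begin{equation}\label{eq:Lambda}
\Lambda=\log\left(2+\frac{\log(2+T/(N+K))}{\log(2+Kd^2/T)}\right).
\end{equation}
In both settings of \citet{AT20}, we show that the minimax regret is $\Theta(\min\{T,\sqrt{KT}+Kd\Lambda\})$ for all values of the four parameters (Theorems~\ref{thm:wi} and~\ref{thm:wiwo}). The factor $\Lambda$ is at most doubly logarithmic in $T/K$, and it decreases with $N$. We also give a gap-dependent bound with one term per suboptimal arm, in place of one per pair (Theorem~\ref{thm:gap}). Finally, we find the leading term of the regret against the best sequence up to the square root of a logarithm (Theorem~\ref{thm:opt}). Table~\ref{tab:results} compares the bounds.

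\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Setting and benchmark & Source & Bound\\
\hline
Wear-in, & \citet{AT20} & see Remark~\ref{rem:false}\\
best arm & \citet{MILS23} & $O(\sqrt{KT\log(K\log(T)/\delta)}+KN\log T)$\\
 & Theorem~\ref{thm:wi} & $\Theta(\min\{T,\sqrt{KT}+Kd\Lambda\})$\\
\hline
Both effects, & \citet{AT20} & $O(K\sqrt{T\log T}+K^2\sqrt{Nd}\log T)$\\
two best arms & Theorem~\ref{thm:wiwo} & $\Theta(\min\{T,\sqrt{KT}+Kd\Lambda\})$\\
\hline
Both effects, & \citet{MLS22} & $\widetilde O(KN\sqrt T)$\\
best sequence & \citet{ABGK22}, wear-out only & $\widetilde O(\sqrt{KNT}+KN^2)$\\
 & Theorem~\ref{thm:opt} & $\widetilde\Theta(\sqrt{(K+N)T})$ for $T\ge\mathrm{poly}(K,N)$\\
\hline
\end{tabular}
\caption{Regret under priming. The models of Malik et al.\ and Awasthi et al.\ also let the effect of the count differ between arms.}
\label{tab:results}
\end{table}

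Our main algorithm uses several known tools: phased elimination \citep{EMM06,AO10}, the rapidly growing phase lengths of the batched literature, the confidence width of \textsc{MOSS} \citep{AB09}, and tournaments that avoid a union bound over arms \citep{FRPU94,EMM06}. The additional idea is to compare arms only on rewards collected at \emph{matching counts}. The unknown wear-in bias then multiplies all competitors by the same factor and never has to be estimated. Our lower bound adapts the time-grid argument of \citet{PRCS16} and \citet{GHRZ19}. It shows that a good algorithm must revisit almost every arm in each interval of the grid, while the user's memory cannot keep all of these arms worn in.

\section{PROBLEM DEFINITION}\label{sec:def}

There is a set $\arms$ of $K\ge2$ arms, a horizon $T\ge K$ and a memory length $N\ge1$. We write $n=T/K$ and $W=N+1$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

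\medskip
\noindent\textbf{Priming Effect:} Arm $j$ has a reward distribution $\xi_j$ on $[0,1]$ with mean $\mu_j$. The ordered means are $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. In round $t$ the platform plays an arm $J_t$. The \emph{count} of this play is
\[
c_t=\#\{u:\ \max(1,t-N)\le u\le t,\ J_u=J_t\}\in\{1,\dots,W\}.
\]
The user draws $R_t\sim\xi_{J_t}$ and nonnegative integers $D_t\sim\xi^D$ and $Z_t\sim\xi^Z$, independently of each other and of the past. The platform receives and observes only
\[
X_t=R_t\,\ind[D_t\le c_t\le Z_t].
\]
Thus arm $j$ has mean reward $\mu_jg(c)$ at count $c$, where $g(c)=\Prob(D\le c\le Z)$. As in the theorems of \citet{AT20}, the laws $\xi^D$ and $\xi^Z$ are unknown and common to all arms.

\medskip
\noindent\textit{The two settings:} For $q\in\{1,2\}$, an instance belongs to \emph{setting $q$} if
\[
D\le s\le Z\quad\text{almost surely, where } s=\lceil W/q\rceil .
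\]
Setting 1 has no wear-out. Setting 2 contains all instances with $D\le N/2<Z$, which is the assumption of \citet{AT20} when both effects are present.

\medskip
\noindent\textbf{Goal:} Let $\bar\mu_q$ be the average of the $q$ largest means. In setting $q$ we minimize
\[
\Reg_q=T\bar\mu_q-\E\sum_{t=1}^TX_t .
\]
For $0\le d\le W$, let $\cR_q$ be the infimum over algorithms of the supremum of $\Reg_q$ over instances of setting $q$ with $\E[D]\le d$. We also consider $\Reg_{\rm opt}=\OPT-\E\sum_tX_t$, where $\OPT$ is the largest expected reward of a sequence in $\arms^T$. No adaptive policy earns more than $\OPT$ in expectation, because the actions determine the counts.

\section{WEAR-IN EFFECT}\label{sec:wi}

This section treats $q=1$. We describe the algorithm and state the lemmas for both values of $q$, so that Section~\ref{sec:wiwo} can use them unchanged.

The algorithm plays in \emph{blocks}. For $q=1$, the block $(j,L)$ consists of $L$ consecutive plays of $j$. For $q=2$, it alternates for $2L$ rounds between $j$ and another arm, its \emph{partner}. It begins with one of the two that was not played in the preceding round.

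Each arm $j$ has a \emph{record} $Y_{j,1},Y_{j,2},\dots$, initially empty. If $j$ is played while its record has $k$ entries, the reward is appended exactly when the count of the play is $\min(k+1,s)$. Entries in the same position of different records therefore come from the same count.

A \emph{grid} is a sequence of integers $1\le\ell_1<\dots<\ell_M\le n$ with $\ell_{m+1}\ge2\ell_m$. For $r\ge0$ let
\begin{equation}\label{eq:scores}
I_{m,r}=\{2^r(2i+1):\ 4^r\ell_m\le i<2\cdot4^r\ell_m\},\qquad
\Xb_{m,r,j}=\frac1{4^r\ell_m}\sum_{k\in I_{m,r}}Y_{j,k}.
\end{equation}
We call $\Xb_{m,r,j}$ a \emph{score}. The sets $I_{m,r}$ are pairwise disjoint: the power of two in an element determines $r$, and its odd part then determines $m$. Also, $I_{m,r}\subset(2\ell_m,4\cdot8^r\ell_m)$.

In each phase, Algorithm~\ref{alg:main} selects $q$ \emph{leaders} by a tournament and then discards the arms that fall well short of them. Ties and groupings are resolved by arm index. Play stops at round $T$, although in the analysis we let all $M$ phases run to completion.

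\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} arms $\arms$, setting $q$, horizon $T$, grid $\ell_1,\dots,\ell_M$.\;
\textbf{Initialization:} $\arms_1=\arms$, and $P_0$ is any list of $q$ distinct arms.\;
\For{$m=1,\dots,M$}{
If $q=2$, the partner of $j$ in this phase is the first arm of $P_{m-1}$ other than $j$.\;
\emph{Select Leaders:} set $A_1=\arms_m$.\;
\For{$r=1,2,\dots$}{
Play the block $(j,4\cdot8^r\ell_m)$ for each $j\in A_r$, and rank $A_r$ by $\Xb_{m,r,j}$.\;
If $|A_r|<64$, let $P_m=(p_{m,1},\dots,p_{m,q})$ be its top $q$ arms, in order, and leave this loop.\;
Otherwise split $A_r$ into groups of $32$ to $63$ arms, and let $A_{r+1}$ consist of the top $q$ arms of each group.\;
}
\emph{Screen Arms:} with $w_m=\sqrt{(1+\log(n/\ell_m))/\ell_m}$, set\;
\qquad$\arms_{m+1}=\{j\in\arms_m:\ \Xb_{m,0,j}\ge\min_{p\in P_m}\Xb_{m,0,p}-w_m\}$.\;
}
Play the arms of $P_M$ in a single block until round $T$.\;
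\caption{\textsc{Matched-Count Elimination}}\label{alg:main}
\end{algorithm}

We use two grids. The \emph{doubling grid} consists of the powers of two in $[1,n]$. For the \emph{fast grid}, put $B=\max(\sqrt n,d)$ and $\ell_1=\lceil B\rceil$, and set
\begin{equation}\label{eq:grid}
\ell_{m+1}=\ell_m\big\lfloor(n/\ell_m)^{1/4}\big\rfloor\qquad\text{as long as } n/\ell_m>16B/\sqrt n .
\end{equation}
If $\lceil B\rceil>n$, then $T\le2KB$ and arbitrary play attains the bound below. Neither grid uses $N$.

\medskip
\noindent\textbf{Benchmark Policy:} No policy earns more than $T\mu_{(1)}$, and repeating the best arm earns at least $T\mu_{(1)}-d$ (Lemma~\ref{lem:records}). Hence $\Reg_1-d\le\Reg_{\rm opt}\le\Reg_1$.

\begin{theorem}\label{thm:wi}
For all $T\ge K\ge2$, $N\ge1$ and $0\le d\le N+1$,
\[
\cR_1\asymp\min\{T,\ \sqrt{KT}+Kd\Lambda\}.
\]
Algorithm~\ref{alg:main} with the fast grid attains this rate. With the doubling grid, which needs no knowledge of $\E[D]$, it has $\Reg_1\lesssim\sqrt{KT}+K\,\E[D]\log(2+T/(N+K))$.
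\end{theorem}

For large $n$, the rate is $\sqrt{KT}$ when $d\le\sqrt n/\log\log n$. It is $\min\{T,Kd\}$ when $d\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$. Between these ranges the two costs interact. At $d=N=\sqrt n$ the minimax regret is $\Theta(\sqrt{KT}\log\log n)$, although $Kd=\sqrt{KT}$.

The theorem carries over to the weighted tallying bandits of \citet{MILS23}. There, the law of a reward is determined by the arm and a weighted count of its plays in the last $W$ rounds. \emph{Repeated exposure optimality} means that some arm, once played $W$ times in a row, has a mean at least as large as that of any play.

\begin{corollary}\label{cor:wtb}
Consider weighted tallying bandits with known memory $W\ge2$ and repeated exposure optimality. The minimax value of $\Reg_{\rm opt}$ is $O(\min\{T,\sqrt{KT}+KW\Lambda\})$, with $\Lambda$ evaluated at $d=W$. This is tight up to a constant whenever $T\ge KW$ and $K$ exceeds a universal constant.
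\end{corollary}

The upper bound rests on four lemmas, in which $\E[D]\le d$. Let $v_i(A)$ be the $i$-th largest mean in a set $A$ of arms, and define
\[
\Delta_j=(\mu_{(q)}-\mu_j)_+,\qquad \Delta(A)=\sum_{j\in A}\Delta_j,\qquad
\Gamma_m=\sum_{i\le q}(\mu_{(i)}-\mu_{p_{m,i}})_+ .
\]
We call $1-g(c_t)$ the \emph{priming loss} of round $t$.

\begin{lemma}\label{lem:records}
For an algorithm that plays only in blocks, the following hold.

(a) The priming loss of any one arm is at most $d$ within a block, and at most $d$ within any $N$ consecutive rounds.

(b) After a block $(j,L)$, the record of $j$ has at least $L$ entries.

(c) The scores can be realized as independent random variables with $\E\Xb_{m,r,j}=\gamma_{m,r}\mu_j$, each an average of independent variables in $[0,1]$. The factor $\gamma_{m,r}$ does not depend on $j$, and $\gamma_{m,r}\ge1/2$ if $\ell_m\ge d$.
\end{lemma}

\outline The count of an arm rises by at most one from one of its plays to the next. So it cannot skip the value that the record is waiting for.

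\begin{lemma}\label{lem:tour}
Suppose $\ell_m\ge d$, and put $A_r=\emptyset$ once the tournament of phase $m$ has ended. Conditionally on the scores of earlier phases, for $r\ge1$ and $i\le q$,
\[
\E\,\Delta(A_r)\le16^{1-r}\big(\Delta(\arms_m)+16K\ell_m^{-1/2}\big),\qquad
\E\big(v_i(\arms_m)-\mu_{p_{m,i}}\big)_+\le32\,\ell_m^{-1/2}.
\]
\end{lemma}

\outline Groups have bounded size, and their errors halve from one level to the next. Only the groups containing the $q$ best remaining arms affect the second bound.

\begin{lemma}\label{lem:screen}
Let $\zeta=(4d+7\sqrt n)/n$. If $\ell_m\ge d$, then $\E\,\Gamma_m\lesssim\zeta+w_m$ and $\E\,\Delta(\arms_{m+1})\lesssim K(\zeta+w_m)$.
\end{lemma}

\outline A top arm is compared only with the leaders. If it is discarded, the leaders remain, so the loss is at most its advantage over them.

\begin{lemma}\label{lem:grid}
Put $\ell_{M+1}=n$. Let $\eta_m=w_m$ if $m\ge1$ and $\ell_m\ge d$, and let $\eta_m=1$ otherwise. For every grid,
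\[
\Reg_q\lesssim\sqrt{KT}+K\sum_{m=0}^M\ell_{m+1}\eta_m+Kd\,\big(1+\#\{1\le m\le M:K\ell_m>N\}\big).
\]
\end{lemma}

\outline Lemmas~\ref{lem:tour} and~\ref{lem:screen} bound the cost of playing inferior arms. The phases with $K\ell_m\le N$ last $O(N)$ rounds in all, so together they pay for wear-in only a constant number of times per arm.

\medskip
The last lemma gives the lower bound.

\begin{lemma}\label{lem:lower}
Let $K>q$, and suppose an algorithm has $\Reg_q\le\cR$ on every instance of setting $q$ with $\E[D]\le d$. Then:

(a) $\cR\ge\sqrt{KT}/240$;

(b) $\cR\gtrsim\min\{T,Kd\}$;

(c) $\cR\gtrsim Kd\Lambda$ if $\max(300,n^{1/3})\le d\le n^{3/4}$.
\end{lemma}

\outline For (c), take all means equal. By time $t$ the algorithm must have played almost every arm about $(t/\cR)^2$ times, or it could miss a slightly better one. This forces a sequence of passes over the arms, each of which costs $\Omega(Kd)$.

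\begin{remark}\label{rem:false}
The bound $O(\sqrt{KT\log T}+K\sqrt{\E[D]}\log T)$ in Corollary 1 of \citet{AT20} cannot hold in general. Take $K=16$, $D\equiv a$ and $T=4a$. The proof of Lemma~\ref{lem:lower}(b) shows that every algorithm, on some such instance, earns at least $a$ less than repeating the best arm. The stated bound is $O(\sqrt a\log a)$. Their Lemma 1 controls overestimation of a mean, whereas wear-in causes underestimation.
\end{remark}

Complete proofs are in Appendix~\ref{app:proofs}.

\section{WEAR-IN AND WEAR-OUT EFFECTS}\label{sec:wiwo}

With $q=2$, Algorithm~\ref{alg:main} never plays an arm twice in a row. No count exceeds $s$, so wear-out never occurs. Playing two arms together is the idea behind the compound arms of \citet{AT20}. We alternate deterministically and keep a separate record for each arm, so there is no need to try all pairs. The partner is a leader from the previous phase, which matters when the best arm is much better than the second best.

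\medskip
\noindent\textbf{Benchmark Policy:} \citet{AT20} compare with the policy that picks one of the two best arms at random in each round. That policy earns at most $T\bar\mu_2$, so our upper bounds apply to their regret. Alternating the two best arms, starting with the best, earns at least $T\bar\mu_2-2d$. Our lower bound therefore holds against alternation up to an additive $2d$.

\begin{theorem}\label{thm:wiwo}
For all $T\ge K\ge3$, $N\ge1$ and $0\le d\le N+1$,
\[
\cR_2\asymp\min\{T,\ \sqrt{KT}+Kd\Lambda\}.
\]
Algorithm~\ref{alg:main} with the fast grid attains this rate. With the doubling grid it has $\Reg_2\lesssim\sqrt{KT}+K\,\E[D]\log(2+T/(N+K))$. The lower bound uses only instances with $D<N/2<Z\le N$.
\end{theorem}

Compared with Corollary 2 of \citet{AT20}, the leading term is smaller by a factor $\sqrt{K\log T}$. The priming term falls from $K^2\sqrt{Nd}\log T$ to $Kd\Lambda$. Against this benchmark, wear-out costs only a constant factor.

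Running ordinary successive elimination on the same records gives a gap-dependent bound.

\begin{theorem}\label{thm:gap}
In setting $q\in\{1,2\}$ with $K>q$, there is an algorithm that knows neither $N$ nor $\E[D]$ and, whenever $\mu_{(q)}>\mu_{(q+1)}$, has
\[
\Reg_q\lesssim\sum_{j:\Delta_j>0}\left(\frac{\log T}{\Delta_j}+\E[D]\log\frac2{\Delta_j}\right).
\]
\end{theorem}

For $q=2$, the pair formed by the best arm and arm $j$ has gap $\Delta_j/2$. Theorem 2 of \citet{AT20} sums over all suboptimal pairs. Theorem~\ref{thm:gap} needs only these $K-2$ pairs and has no dependence on $N$.

Alternation is not always the best policy, contrary to a lemma in the appendix of \citet{AT20}. For example, let $D\equiv0$ and $Z\equiv N$, and let one arm have mean $1$ and the others mean $0$. Resting the good arm once every $W$ rounds earns $N/W$ per round, while alternation earns $1/2$. The next theorem gives the price of competing with the true optimum.

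\begin{theorem}\label{thm:opt}
(a) There is an algorithm that knows only $K$, $N$ and $T$ and, for arbitrary $\xi^D$ and $\xi^Z$, has
\[
\Reg_{\rm opt}\lesssim\sqrt{(K+N)T\log(KNT)}+(KN)^4\log^2(KNT).
\]
(b) If $K\ge3$ and $T\ge\max(K,W^3)$, every algorithm has $\Reg_{\rm opt}\gtrsim\sqrt{(K+N)T}$ on some instance with $D\le N/2<Z\le N$.
\end{theorem}

\outline For (a), we eliminate sequences according to how often they visit each pair (arm, count), following \citet{MLS22}. The logarithm of $\mu_jg(c)$ is linear in $K+W$ parameters, so an optimal design can share samples between pairs. For (b), we build an instance on which wear-in and wear-out cancel, so that $\Omega(N)$ different periodic policies have the optimal average reward. We then improve one of them slightly. See Appendix~\ref{app:opt}.

\section{CONCLUSION}\label{sec:conclusion}

For the best-arm and best-pair benchmarks, the minimax regret under priming is $\min\{T,\sqrt{KT}+Kd\Lambda\}$ up to constants, and a simple elimination algorithm attains it. Against the best sequence, the effect of priming cannot be confined to an additive term, since the leading term is of order $\sqrt{(K+N)T}$.

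Some questions remain. The algorithm of Theorem~\ref{thm:opt} is not computationally efficient, and its additive term means that it improves on earlier bounds only for long horizons. We also have not determined the rate when the wear-in law varies between arms and only its mean is bounded.

\appendix
\section{APPENDIX}

\subsection{PRELIMINARIES}\label{app:prelim}

The first two groups of facts are standard; see \citet{LS20}.

\smallskip
\noindent\emph{Concentration.} Consider a sum of independent variables that lie in intervals of lengths $b_i$. It exceeds its mean by $x\ge0$ with probability at most $\exp(-2x^2/\sum_ib_i^2)$ (Hoeffding). An average of $k$ i.i.d.\ variables in $[0,1]$ with mean $h$ is within $\sqrt{2h\iota/k}+2\iota/(3k)$ of $h$ with probability at least $1-2\exp(-\iota)$ (Bernstein).

\smallskip
\noindent\emph{Change of measure.} Run one algorithm on two instances up to a bounded stopping time. The Kullback--Leibler divergence $\mathrm{KL}$ between the laws of the histories is the expected sum, under the first instance, of the divergences of the individual observations. The total variation distance is at most $\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and $\mathrm{kl}(\frac12,\frac12+\epsilon)=-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$ for $0\le\epsilon\le1/4$. Censoring by the same independent thresholds cannot increase a divergence.

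\smallskip
\noindent\emph{Ranking.} Suppose every arm in a set $G$ has an estimate within $\varepsilon$ of its mean. Then the $i$-th largest estimate is within $\varepsilon$ of $v_i(G)$. Hence
\begin{equation}\label{eq:rank}
\text{the arm ranked $i$-th has mean at least } v_i(G)-2\varepsilon .
\end{equation}

\subsection{ADDITIONAL PROOFS}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:records}]
All counts are at most $s$. This is trivial for $q=1$, and for $q=2$ no arm is played twice in a row. Hence the priming loss at count $c$ is $\Prob(D>c)$.

(a) The $k$-th play of an arm within a block has count at least $\min(k,s)$. The same holds for its $k$-th play within $N$ consecutive rounds. Since $D\le s$, the total loss is at most $\sum_{k\ge1}\Prob(D>k)\le d$.

(b) We claim that a play of $j$ made while its record has $k$ entries has count at most $\min(k+1,s)$. The first play has count $1$. Suppose the claim holds for some play. Either its count equals $\min(k+1,s)$ and the record grows, or its count is at most $k$. In both cases its count is at most the new length of the record. The count of the next play of $j$ is larger by at most one, which proves the claim.

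Now suppose that the record has exactly $i-1$ entries before the $i$-th play of $j$ in a block. That play has count both at least and at most $\min(i,s)$, so it is recorded. By induction, the record has at least $i$ entries after the $i$-th play.

(c) Whether a reward will be recorded is known before it is drawn. We may therefore draw all $Y_{j,k}$ independently in advance, from the reward law of arm $j$ at count $\min(k,s)$, and use separate randomness for unrecorded plays. The scores are independent because the sets $I_{m,r}$ are disjoint. The factor $\gamma_{m,r}$ is the average of $g(\min(k,s))=\Prob(D\le k)$ over $k\in I_{m,r}$. By Markov's inequality it is at least $1-d/(2\ell_m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
Write $\ell=\ell_m$. Each level before the last keeps at most a sixteenth of its arms, so $|A_r|\le16^{1-r}K$. We treat the last level as one group. The groups at level $r$ are determined by earlier scores, and so are independent of the scores at level $r$. The variable $\Xb_{m,r,j}/\gamma_{m,r}$ has mean $\mu_j$ and variance at most $4^{-r}/\ell$. A group $G$ has fewer than $64$ arms, so
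\[
\varepsilon_G:=\max_{j\in G}\big|\Xb_{m,r,j}/\gamma_{m,r}-\mu_j\big|
\quad\text{satisfies}\quad \E\,\varepsilon_G\le8\cdot2^{-r}\ell^{-1/2},
\]
conditionally on the earlier scores. Dividing by $\gamma_{m,r}$ preserves the ranking, so \eqref{eq:rank} applies.

The gap $\Delta_j$ is a nonincreasing $1$-Lipschitz function of $\mu_j$. Hence the arms promoted from a group of at least $32$ arms have total gap at most $\Delta(G)/16+4\varepsilon_G$. There are at most $16^{1-r}K/32$ such groups, so
\[
\E\,\Delta(A_{r+1})\le\tfrac1{16}\E\,\Delta(A_r)+16^{1-r}2^{-r}K\ell^{-1/2}.
\]
Multiplying by $16^r$ and summing gives the first bound.

For the second, let $\varepsilon_r$ be the sum of $\varepsilon_G$ over the at most two groups that contain the $q$ best arms of $A_r$. At a level before the last, $v_i(A_{r+1})\ge v_i(A_r)-2\varepsilon_r$ for $i\le q$. If those arms share a group, this is \eqref{eq:rank}. Otherwise it follows by applying \eqref{eq:rank} to the winner of each of the two groups. At the last level, $\mu_{p_{m,i}}\ge v_i(A_r)-2\varepsilon_r$. Finally, $2\sum_{r\ge1}\E\,\varepsilon_r\le32\ell^{-1/2}$.
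\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
First consider any phase $m$, without assuming $\ell_m\ge d$. Write $\ell=\ell_m$ and $\gamma=\gamma_{m,0}$. Condition on $\arms_m$ and $P_m$, which are independent of the scores $\Xb_{m,0,j}$. Let $p$ be a leader of smallest mean. Fix $q$ best arms of $\arms_m$, and let $\delta_j=(\mu_j-\mu_p)_+$ for each of them. For $i\le q$,
\begin{equation}\label{eq:drift}
v_i(\arms_m)-v_i(\arms_{m+1})\le\sum_j\delta_j\,\ind[j\notin\arms_{m+1}].
\end{equation}
Indeed, the left side is zero unless one of the $i$ best arms, say $j$, is removed. In that case $v_i(\arms_m)\le\mu_j$, while $v_i(\arms_{m+1})\ge\mu_p$ because $P_m\subseteq\arms_{m+1}$.

Removing $j$ requires $\Xb_{m,0,p}-\Xb_{m,0,j}>w_m$. If $\delta_j>0$, Hoeffding's inequality bounds the probability of this by
\[
\exp\big(-\ell(w_m+\gamma\delta_j)^2\big)\le\frac\ell n\exp(-\ell\gamma^2\delta_j^2).
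\]
So the right side of \eqref{eq:drift} has expectation at most $2\ell/n$. When $\ell\ge d$ the expectation is at most $2\sqrt\ell/n$, since $\delta\exp(-\ell\delta^2/4)\le\ell^{-1/2}$. The grid at least doubles and stays below $n$. Summing over phases gives
\[
\E[\mu_{(i)}-v_i(\arms_m)]\le(4d+7\sqrt n)/n=\zeta\qquad\text{for all $m$ and all $i\le q$.}
\]

Now let $\ell_m\ge d$. Lemma~\ref{lem:tour} and $\ell^{-1/2}\le w_m$ give $\E\,\Gamma_m\le2\zeta+64w_m$. Put $\varepsilon_j=|\Xb_{m,0,j}-\gamma\mu_j|$, whose conditional expectation is at most $1/(2\sqrt\ell)$. A surviving arm $j$ satisfies
\[
\gamma(\mu_p-\mu_j)\le w_m+\varepsilon_j+\sum_{p'\in P_m}\varepsilon_{p'} .
\]
Also $\Delta_j\le\Gamma_m+(\mu_p-\mu_j)_+$. Therefore $\E\,\Delta(\arms_{m+1})\le K(\E\,\Gamma_m+5w_m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We have
\begin{equation}\label{eq:split}
\Reg_q\le\E\sum_{t\le T}(\bar\mu_q-\mu_{J_t})+\E\sum_{t\le T}(1-g(c_t)).
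\end{equation}
Phase $m$ has at most $\sum_r16^{1-r}K\le2K$ blocks. Its length is at most $q\sum_{r\ge1}4\cdot8^r\ell_m16^{1-r}K\le128K\ell_m$. The phases with $K\ell_m\le N$ therefore lie within the first $256N$ rounds. By Lemma~\ref{lem:records}(a), their total priming loss is at most $256Kd$. Every other phase loses at most $4Kd$, and the final block loses at most $2d$. This bounds the second sum.

For the first sum, divide a block $(j,L)$ of phase $m+1$ into $L$ steps of $q$ rounds. Each step contributes at most $\Delta_j+\Gamma_m$. This is clear for $q=1$. For $q=2$ and $j\ne p_{m,1}$, a step contributes $(\mu_{(1)}-\mu_{p_{m,1}})+(\mu_{(2)}-\mu_j)$. For $j=p_{m,1}$ the partner is $p_{m,2}$, and a step contributes at most $\Gamma_m$. These upper bounds are nonnegative. We may thus sum them over complete phases, adding $1$ for a step cut by the horizon.

Phase $m+1$ contributes at most
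\[
\sum_{r\ge1}4\cdot8^r\ell_{m+1}\,\E\big[\Delta(A_r)+16^{1-r}K\Gamma_m\big].
\]
This is always $O(K\ell_{m+1})$. If $m\ge1$ and $\ell_m\ge d$, Lemmas~\ref{lem:tour} and~\ref{lem:screen} and the inequality $\ell_{m+1}^{-1/2}\le w_m$ bound it by $O(K\ell_{m+1}(\zeta+w_m))$. The final block contributes at most $T\,\E\,\Gamma_M\lesssim K\ell_{M+1}(\zeta+\eta_M)$. Since $\sum_{m=0}^M\ell_{m+1}\le3n$, the terms in $\zeta$ add up to $O(T\zeta)=O(Kd+\sqrt{KT})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
All instances below have $Z\equiv s$ and $D<N/q$. Let $T_j(t)$ be the number of plays of $j$ up to round $t$. In (a) and (c), $\Prob_0$ denotes the instance in which all arms are Bernoulli$(1/2)$. The instance $\Prob_j$ differs from it only in that $\mu_j=1/2+\epsilon$, so that $\bar\mu_q=1/2+\epsilon/q$.

\smallskip
(a) This is the usual argument. Take $D\equiv0$ and $\epsilon=1/(20\sqrt n)$, and choose $j$ with $\E_0T_j(T)\le n$. A change of measure gives $\E_jT_j(T)\le n+T\sqrt{2\epsilon^2n}\le T/K+T/12$. Since $1/q-1/K\ge1/6$,
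\[
\cR\ge\epsilon\,(T/q-\E_jT_j(T))\ge\epsilon T/12=\sqrt{KT}/240 .
\]

(b) For $d<300$ this follows from (a). Otherwise take $D\equiv a=\lfloor d/4\rfloor$. Choose $q$ arms uniformly at random and give them constant reward $1$. Give the others reward $0$. Let $t=\min\{T,\lfloor Ka/4\rfloor\}$, and consider the run in which the algorithm is shown only zeros. At most $K/4$ arms receive $a$ or more plays in its first $t$ rounds. With probability at least $1-q/4\ge1/2$, none of them is a chosen arm. In that case the true run agrees with this run and earns nothing up to round $t$. As $\bar\mu_q=1$, we get $\cR\ge t/2$.

\smallskip
(c) Define
\[
a=\min\{\lceil d+2N/K\rceil,\ \lceil N/q\rceil-1\},\qquad \pi=\min(1,d/a).
\]
Let $D=a$ with probability $\pi$, and $D=0$ otherwise, so that $\E[D]\le d$. From $300\le d\le N+1$ and $q\le2K/3$ we obtain
\begin{equation}\label{eq:afacts}
a\ge\pi a\ge d/3\ge100,\qquad N\le\tfrac23K(a+1),\qquad W\le Ka .
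\end{equation}
Put $B_*=\max\{\cR/K,\sqrt n,d\}$ and $\beta=B_*/d\ge1$. Since $d\le n$, parts (a) and (b) give $KB_*\lesssim\cR$. It remains to prove $\Lambda\lesssim\beta$.

Suppose first that $a\le n$. With $C_0=10^5$, let
\[
H=(C_0B_*)^2,\qquad u_m=H(a/H)^{2^{-m}},\qquad t_m=\lfloor Ku_m\rfloor .
\]
Then $u_0=a$ and $u_{m+1}=C_0B_*\sqrt{u_m}$, and the sequence increases to $H>n$. Let $M_*$ be the last index with $u_{M_*}\le n$.

\smallskip
\emph{Step 1: most arms are revisited.} We claim that for every arm $j$ and every $m<M_*$,
\begin{equation}\label{eq:revisit}
\Prob_0\big(T_j(t_{m+1})<21u_m\big)\le1/20 .
\end{equation}
Write $u=u_m$ and $t=t_{m+1}$. Call the event $\mathcal E$, and suppose $\Prob_0(\mathcal E)>1/20$. Take $\epsilon=1/(300\sqrt u)$. The event is decided by round $t$ or by the $\lceil21u\rceil$-th play of $j$, whichever comes first. The divergence up to that time is at most $88u\epsilon^2$. Hence $\Prob_j(\mathcal E)\ge1/20-\sqrt{44}/300>1/40$.

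Let $V$ be the number of plays of $j$ with count at most $s$. Under $\Prob_j$, every other play has mean reward at most $1/2$, so $\cR\ge\epsilon\,\E_j[T/q-V]$. Any $W$ consecutive rounds contain at most $s$ of these plays, since the count of the last one includes them all. An interval of $\tau\le T$ rounds therefore contains at most $(\tau/W+1)s\le\tau/q+\kappa$ of them, where $\kappa=T/W+W$. It follows that $T/q-V\ge-\kappa$ always, and that $T/q-V\ge t/2-21u-\kappa$ on $\mathcal E$.

Let $U=KB_*\sqrt u$. As $u\le n\le B_*^2$, we have $W\le Ka\le Ku\le U$. As $n\le d^3$ and $d\le3u$, we have $T/W\le Kn/d\le K\sqrt{nd}\le2U$. Thus $\kappa\le3U$. Also $t\ge(C_0-1)U$ and $\epsilon U=KB_*/300$. Therefore
\[
\cR\ge\frac{KB_*}{300}\left(\frac{(C_0-1)/2-21}{40}-3\right)>KB_* .
\]
This contradicts the definition of $B_*$ and proves \eqref{eq:revisit}.

\smallskip
\emph{Step 2: each pass is costly.} Work under $\Prob_0$, and fix $m<M_*$. At most $K/20$ arms have $T_j(t_m)>20u_m$. By \eqref{eq:revisit}, the expected number of arms played at least $u_m\ge a$ times in $(t_m,t_{m+1}]$ is at least $0.9K$.

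Call a play \emph{cold} if its count is less than $a$. Let $k_j$ be the number of plays of $j$ in the $N$ rounds ending at $t_m$, so that $\sum_jk_j\le N$. The $i$-th play of $j$ after $t_m$ has count at most $k_j+i$. An arm played at least $a$ times in the interval thus has at least $a-1-k_j$ cold plays there. By \eqref{eq:afacts}, the expected number of cold plays in the interval is at least
\[
0.9K(a-1)-N\ge Ka/5 .
\]
Each cold play has regret $\pi/2$, and no play has negative regret. Summing over the intervals gives $\cR\ge M_*K\pi a/10\ge M_*Kd/30$. Hence $M_*\le30\beta$.

\smallskip
\emph{Step 3: counting the passes.} From $u_{M_*+1}>n$ we get $\log(n/a)\le\log(H/a)<2^{M_*+1}\log(H/n)$. Since $H/n=C_0^2\beta^2d^2/n$,
\begin{equation}\label{eq:passes}
\big(\log(n/a)\big)_+\lesssim\beta\,2^{30\beta}\log(2+d^2/n).
\end{equation}
This is trivially true when $a>n$ as well. Let $\chi=T/(N+K)\le n$. If $\chi\ge1$, then $a/n\le d/n+2/\chi\le3\chi^{-1/4}$, because $d\le n^{3/4}$. In all cases, therefore, $\log(2+\chi)\lesssim1+(\log(n/a))_+$. Substituting \eqref{eq:passes} into \eqref{eq:Lambda} gives $\Lambda\lesssim\beta$.
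\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:wi} and~\ref{thm:wiwo}]
\emph{Upper bounds.} We evaluate Lemma~\ref{lem:grid}. Let $x_m=n/\ell_m$ and $\chi=T/(N+K)$. For any grid, $x_m\ge2^{M-m}$. If $K\ell_m>N$, then $x_m\le\min(T/N,T/K)\le2\chi$.

For the fast grid, put $y=16B/\sqrt n\ge16$. For $1\le m<M$ we have $x_m>y$. Since $\lfloor z\rfloor\ge\max(2,\sqrt z)$ for $z\ge2$, rule \eqref{eq:grid} defines a grid with $x_m^{3/4}\le x_{m+1}\le x_m^{7/8}$. Every $\ell_m$ is at least $d$. The terms of the sum in Lemma~\ref{lem:grid} satisfy
\begin{gather*}
\ell_1\le2B,\qquad nw_M=\sqrt{nx_M(1+\log x_M)}\le\sqrt n\,x_M\le16B,\\
\ell_{m+1}w_m\le\sqrt n\,x_m^{-1/4}\sqrt{1+\log x_m}\lesssim\sqrt n\,2^{-(M-m)/8}\qquad(1\le m<M).
\end{gather*}
So the sum is $O(B)$. For $m<M$ with $K\ell_m>N$, the numbers $\log x_m$ lie in $(\log y,\log(2\chi)]$, and each is at most $7/8$ of the one before. As $y^2\ge2+d^2/n$, there are $O(\Lambda)$ such indices. Since $\Lambda\ge\log2$, we conclude that $\Reg_q\lesssim\sqrt{KT}+Kd\Lambda$. The bound $\Reg_q\le T$ is trivial.

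For the doubling grid, take $d=\E[D]$. The terms with $m=0$ or $\ell_m<d$ add up to at most $1+4d$. The others add up to at most $2\sqrt n\sum_m\sqrt{(1+\log x_m)/x_m}\lesssim\sqrt n$. There are $O(\log(2+\chi))$ indices with $K\ell_m>N$. This gives the stated bound.

\emph{Lower bound.} If $d<\max(300,n^{1/3})$, then $d\Lambda\lesssim\sqrt n$ and Lemma~\ref{lem:lower}(a) suffices. If $d>n^{3/4}$, then $\Lambda=O(1)$ and parts (a) and (b) suffice. In the remaining case use (a) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wtb}]
Let $\mu_j$ be the mean of arm $j$ once it has been played $W$ times in a row, so that $\OPT\le T\mu_{(1)}$. Run Algorithm~\ref{alg:main} with $q=1$ and the fast grid for $d=W$. Begin each block with $W$ extra, unrecorded plays of its arm, and record all its other plays. This at most doubles each block. Lemma~\ref{lem:records}(b) and (c) hold with $\gamma_{m,r}=1$, so Lemmas~\ref{lem:tour} and~\ref{lem:screen} apply, as does the bound on the first sum in \eqref{eq:split}. Each block loses at most $W$ in addition. Thus $\Reg_{\rm opt}\lesssim\sqrt{KT}+KWM$.

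The preceding proof bounds $M$ by a constant times \eqref{eq:Lambda} with $n$ in place of $T/(N+K)$. This quantity is $O(\Lambda)$. Indeed, if $W\le n^{3/4}$ then $T/(N+K)\ge n/W\ge n^{1/4}$, and otherwise it is $O(1)$.

Conversely, the instances of setting 1 are tallying bandits with repeated exposure optimality, and they satisfy $\Reg_{\rm opt}\ge\Reg_1-W$. For $T\ge KW$, Theorem~\ref{thm:wi} gives $\cR_1\gtrsim KW$, so $W\le\cR_1/2$ once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $d=\E[D]$. Use $\ell_m=4^m\lceil\log T\rceil$ and $w_m=2^{1-m}$ for all $m\ge1$. In phase $m$, play the block $(j,4\ell_m)$ for every active arm $j$, with partners chosen as in Algorithm~\ref{alg:main}. Let $P_m$ list the top $q$ active arms by $\Xb_{m,0,j}$. Remove the arms whose score is more than $2w_m$ below the $q$-th highest. When only $q$ arms remain, play them in one final block.

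By Hoeffding's inequality, with probability at least $1-2T^{-6}$ we have $|\Xb_{m,0,j}-\gamma_{m,0}\mu_j|\le w_m$ for all $j$ and all $m\le T$. The complement contributes $O(1)$ to the regret. On this event the $q$-th highest score is within $w_m$ of $\gamma_{m,0}\mu_{(q)}$, so the $q$ best arms are never removed. If $\ell_m\ge d$, every survivor has $\Delta_j\le8w_m$, and \eqref{eq:rank} gives $\Gamma_m\le8w_m$.

Before the final block, at least a third of the active arms have $\Delta_j>0$. Charge at most three blocks of each phase to each such arm. The phases with $m=1$ or $\ell_{m-1}<d$ charge it $O(\log T+d)$ rounds in total. In any other phase $m$, a block has regret $O(\ell_mw_{m-1}+d)=O(2^m\log T+d)$, as in the proof of Lemma~\ref{lem:grid}. Arm $j$ is active in such a phase only if $2^m\le32/\Delta_j$. Its total charge is therefore $O(\log T/\Delta_j+d\log(2/\Delta_j))$. The final block and a step cut by the horizon add at most $2d+1$.
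\end{proof}

\subsection{OPTIMAL BENCHMARKS}\label{app:opt}

A \emph{cell} is a pair $e=(j,c)$ of an arm and a count, with mean $h_e=\mu_jg(c)$. There are $S=KW$ cells. A \emph{piece of length $b\ge0$} is a sequence of $N+b$ arms. Its \emph{visit vector} $z\in\mathbb Z^S$ counts the cells of its last $b$ plays. These cells do not depend on what was played before the piece. Let $\cQ$ be the convex hull of the vectors $z/T$ over pieces of length $T$, and let $\rho=\max_{\nu\in\cQ}\langle\nu,h\rangle$.

\begin{lemma}\label{lem:pieces}
(a) Any $b$ consecutive rounds have total mean reward at most $\rho b+N$. In particular, $\OPT\le\rho T+N$.

(b) For $\lambda\in\cQ$ and $0\le\tau\le T$, there is a sequence of at most $\tau+O(SN\log T)$ plays that, after any history, visits each cell $e$ at least $\tau\lambda_e$ times.
\end{lemma}

\begin{proof}
(a) We may assume $b>N$. Repeat the $b$ plays periodically. The last $b-N$ plays of each period keep their original counts. Averaging over the $b$ offsets of a window of length $T$ shows that the mean reward per round of the periodic sequence is at most $\rho$. So those $b-N$ plays earn at most $\rho b$, and the first $N$ plays earn at most $N$.

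(b) We maintain a remainder $\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and total weight $\sum_i\alpha_i\le S+1$. Initially it is $\tau\lambda$, written with pieces of length $T$ and total weight $\tau/T$.

In one step, cut each piece into two whose lengths differ by at most one. The second begins with the last $N$ plays of the first, so their visit vectors add up to the original one. The total weight doubles. By Carath\'eodory's theorem, we can rewrite the remainder with the same total weight using at most $S+1$ of the new pieces. Output $\lfloor\alpha_i\rfloor$ copies of piece $i$, and keep the fractional parts as the new remainder.

After $\lceil\log_2T\rceil$ steps the remaining pieces have length at most one. Output each of them once. The visit vectors of the output add up to at least $\tau\lambda$ in every coordinate. There are $O(S\log T)$ output pieces, and their lengths add up to at most $\tau+S+1$. Each needs $N$ further plays.
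\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
We use phased elimination with an optimal design \citep{KW60,LS20}. Let $\iota=3\log(2ST)$ and $n_0=\lceil16S^3\iota\rceil$. A \emph{sweep} plays each arm in turn for $W$ rounds. In $n_0+1$ consecutive sweeps, every cell is visited at least $n_0$ times.

\smallskip
\emph{Pilot estimates.} Play $n_0+1$ sweeps, and let $\tilde h_e$ be the empirical means. Call $e$ \emph{large} if $\tilde h_e\ge1/S$, and \emph{small} otherwise. By Hoeffding's inequality we may assume $|\tilde h_e-h_e|\le1/(4S)$ for all $e$. Failure probabilities are collected at the end. Then small cells have $h_e\le2/S$, and large cells have $h_e/\tilde h_e\in[3/4,5/4]$.

For a large cell $e=(j,c)$, let $\psi_e\in\mathbb R^{K+W}$ equal $\tilde h_e$ in coordinates $j$ and $K+c$, and zero elsewhere. Let $\mathcal V$ be the span of these vectors. Since $\log h_e=\log\mu_j+\log g(c)$, there is $\theta\in\mathcal V$ with $\tilde h_e\log h_e=\psi_e^\top\theta$ for all large $e$. Inverses and determinants below are taken on $\mathcal V$.

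\smallskip
\emph{Design.} Start with $\cQ_0=\cQ$. In phase $k=0,\dots,\lfloor\log_2T\rfloor$, put $\tau=2^k$. For $\lambda\in\cQ_k$ define $n_e=n_0+\tau\lambda_e$ and $\Sigma=\sum_{e\text{ large}}n_e\psi_e\psi_e^\top$. Choose $\lambda$ in the compact convex set $\cQ_k$ to maximize
\[
\log\det\Sigma+\frac1S\sum_{e\text{ small}}\log n_e .
\]
Let $\sigma_e^2=\psi_e^\top\Sigma^{-1}\psi_e$ for large $e$, and $\sigma_e^2=1/(Sn_e)$ for small $e$. The derivative of the objective in $\lambda_e$ is $\tau\sigma_e^2$. First-order optimality gives, for all $\nu\in\cQ_k$,
\begin{equation}\label{eq:design}
\tau\sum_e\nu_e\sigma_e^2\le\tau\sum_e\lambda_e\sigma_e^2\le\sum_en_e\sigma_e^2\le K+W+1 .
\end{equation}
Play the sequence of Lemma~\ref{lem:pieces}(b), followed by $n_0+1$ sweeps. This schedule is fixed at the start of the phase and gives at least $n_e$ independent samples of each cell $e$. Let $\bar h_e=h_e+\varepsilon_e$ be their average.

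\smallskip
\emph{Estimation.} For small $e$, set $\hat h_e=\bar h_e$. Bernstein's inequality and $n_e\ge S\iota$ give $|\hat h_e-h_e|\le3\sigma_e\sqrt\iota$. For large $e$, set
\[
\hat\theta=\Sigma^{-1}\sum_{f\text{ large}}n_f\psi_f\,\tilde h_f\log\bar h_f,\qquad
\hat h_e=\exp\big(\psi_e^\top\hat\theta/\tilde h_e\big),
\]
with arbitrary values if some $\bar h_f$ is zero. By Hoeffding's inequality we may assume $|\varepsilon_f|\le\sqrt{\iota/n_f}\le h_f/3$ for all large $f$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
\[
\tilde h_f\log\bar h_f=\psi_f^\top\theta+(\tilde h_f/h_f)\varepsilon_f+b_f,\qquad|b_f|\le2S\iota/n_f .
\]
Fix a large $e$, and let $\omega_f=n_f\psi_e^\top\Sigma^{-1}\psi_f$, so that $\sum_f\omega_f^2/n_f=\sigma_e^2$. Then
\[
\tilde h_e\log(\hat h_e/h_e)=\sum_f\omega_f(\tilde h_f/h_f)\varepsilon_f+\sum_f\omega_fb_f .
\]
By Hoeffding's inequality, the first sum is at most $\sigma_e\sqrt\iota$ in absolute value, except with probability $2\exp(-\iota)$. By Cauchy--Schwarz, the second is at most $\sigma_e(4S^3\iota^2/n_0)^{1/2}\le\sigma_e\sqrt\iota$ in absolute value. As $\sigma_e^2\le1/n_0$ and $\tilde h_e\ge1/S$, it follows that $|\log(\hat h_e/h_e)|\le1/2$. Therefore
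\[
|\hat h_e-h_e|\le2h_e|\log(\hat h_e/h_e)|\le5\sigma_e\sqrt\iota .
\]
Each $\nu\in\cQ_k$ is a probability vector, so \eqref{eq:design} and Cauchy--Schwarz give
\[
|\langle\nu,\hat h-h\rangle|\le\epsilon_k:=5\sqrt{(K+W+1)\iota/2^k}.
\]

\emph{Elimination and regret.} Let $\cQ_{k+1}$ consist of the $\nu\in\cQ_k$ for which $\langle\nu,\hat h\rangle$ is within $2\epsilon_k$ of its maximum on $\cQ_k$. A maximizer of $\langle\cdot,h\rangle$ always survives, and every survivor has $\langle\nu,h\rangle\ge\rho-4\epsilon_k$.

Phase $k$ lasts between $2^k$ and $2^k+O(S^4\iota)$ rounds, and its total mean reward is at least $2^k\langle\lambda,h\rangle$. Measured against $\rho$ per round, phase $k\ge1$ thus loses at most $4\cdot2^k\epsilon_{k-1}+O(S^4\iota)$. The pilot and phase $0$ lose $O(S^4\iota)$. The complete schedule has at least $T$ rounds. By Lemma~\ref{lem:pieces}(a), deleting the rounds after $T$ increases the loss by at most $N$, and $\OPT\le\rho T+N$.

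We have used at most $3ST$ concentration events, each with conditional failure probability at most $2\exp(-\iota)$. Failures therefore add at most $1$ to the expected regret. Summing over phases gives $\Reg_{\rm opt}\lesssim\sqrt{(K+N)T\iota}+S^4\iota^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
On the instances of Lemma~\ref{lem:lower}(a) with $q=2$, alternation gives $\OPT\ge T\bar\mu_2$. This proves the bound $\Omega(\sqrt{KT})$. It remains to prove $\Omega(\sqrt{WT})$ when $W$ exceeds a large constant.

\smallskip
\emph{The base instance.} Let $s=\lceil W/2\rceil$. The rewards are Bernoulli, with
\[
\mu_1=\frac12+\frac{2W-2s+1}{8W}\in\Big[\frac58,\frac34\Big],\qquad\mu_2=\frac12,\qquad\mu_j=0\quad(j\ge3).
\]
Set $g(W)=0$ and
\[
g(c)=1-\frac{s-1-c}{4W}\quad(1\le c\le s-1),\qquad
g(c)=1-\frac{c-s}{8\mu_1W}\quad(s\le c\le N).
\]
This profile arises from a threshold $D\le s-1\le N/2$ with $\Prob(D\le c)=g(c)$ for $1\le c<s$, and a threshold $Z\in\{s,\dots,N\}$ with $\Prob(Z\ge c)=g(c)$ for $c\ge s$. For every count $c$,
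\[
\mu_1g(c)\le\mu_1+\frac{s-c}{8W},\qquad
\mu_jg(c)\le\frac12+\frac{c-s+1}{8W}\quad(j\ne1).
\]
The first is an equality for $s\le c\le N$. The second is an equality for $j=2$ and $c<s$.

For any sequence of plays, let $y_t=\ind[J_t=1]$ and $C_t=\sum_{i=0}^Ny_{t-i}$, with $y_t=0$ for $t\le0$. If $y_t=1$ then $c_t=C_t$, and otherwise $c_t\le W-C_t$. In both cases the inequalities above give
\begin{equation}\label{eq:cancel}
\mu_{J_t}g(c_t)\le\rho_0+\frac18\Big(y_t-\frac{C_t}W\Big),\qquad\text{where }\rho_0=\frac12+\frac{W-s+1}{8W}.
\end{equation}
Each $y_t$ with $t\le T-N$ occurs in exactly $W$ of the sums $C_1,\dots,C_T$. So every sequence has total mean reward at most $\rho_0T+N/8$.

Now let $1\le k<s$. Consider the sequence of period $W$ with $k$ plays of arm 2 and $W-k$ plays of arm 1 in each period. After round $N$ their counts are $k$ and $W-k\in[s,N]$, so \eqref{eq:cancel} is an equality. Each period after that time earns exactly $\rho_0W$.

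\smallskip
\emph{The perturbation.} Let $V_k$ be the number of rounds with $c_t=k$. There are at least $W/5$ integers $k$ in $[W/4,s-2]$. Choose one for which $\E V_k\le5T/W$ on the base instance. Increase $g(k)$ by $\epsilon=\sqrt{W/T}/100$. Since $T\ge W^3$, we have $\epsilon\le1/(4W)$. So $g$ remains nondecreasing below $s$, and it defines a new law for $D$ with $D\le s-1$. Write $\E'$ for expectation on the new instance.

The two instances differ only when arm 1 or arm 2 is played at count $k$. The means of such a play lie in $[7/16,3/4]$ and differ by at most $3\epsilon/4$, so the divergence is at most $3\epsilon^2$. A change of measure gives
\[
\E'V_k\le\frac{5T}W+T\sqrt{\frac{15\epsilon^2T}{2W}}\le\frac T{16}.
\]
On the new instance the algorithm therefore earns at most $\rho_0T+N/8+\epsilon T/16$. The periodic sequence for this $k$ gains $\epsilon k/2\ge\epsilon W/8$ per period, so $\OPT\ge(\rho_0+\epsilon/8)T-2W$. Hence
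\[
\Reg_{\rm opt}\ge\sqrt{WT}/1600-3W .
\]
Since $\sqrt{WT}\ge W^2$, this is $\Omega(\sqrt{WT})$ for large $W$.
\end{proof}

\end{document}
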